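\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\fm}{\mathfrak{m}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Exact Real Arithmetic for Non-Oscillating Expressions\\ with Finite Rewriting and Near-Optimal Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a fixed expression in any number of variables, built from arithmetic, square roots, $\exp$, $\ln$, $\arctan$, $\sin$ and $\cos$, in which the arguments of $\sin$ and $\cos$ stay bounded. We prove that finitely many guarded rewrite rules limit the effect of cancellation to a constant factor in the working precision, up to a perturbation of the last bits of the input. If the condition number is bounded on an orthant, then $p$ correct bits are obtained there in one pass. This takes a bounded number of operations at precision $O(p+\ell)$, where $\ell$ is the bit length of the input exponents.

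We also treat every function that is first-order definable from these operations. For arguments and values of size at most $2^b$, we approximate it to $b$ bits, at a point within $2^{-b}$ of the argument, in the time that suffices for multiplication, $\exp$ and $\tan$. This time is currently $O(b\log^2b)$. We deduce a top-down procedure which, for $p$ output bits, requests at most four input bits more than any correct procedure can be forced to request for $p+4$ output bits. All constants depend on the function, and we prove that the procedures exist without generating them from it. With unbounded trigonometric arguments, no fixed tower of exponentials bounds the running time, even for well-conditioned expressions.
\end{abstract}

\section{Introduction}

An exact real arithmetic system receives an expression and a precision, and returns a value that is guaranteed to have this precision. A top-down system does so by passing precision requests from the root of the expression to its inputs. If an answer turns out to be too coarse, the system asks again. Its cost therefore depends on how many bits are requested, and how often.

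Keshishzadeh and Groote \cite{KG} studied when such recomputation is necessary. They gave top-down procedures for the algebraic and transcendental operations, based on relative errors, and matched every iteration in them with an unbounded condition number. This correspondence fails for compound expressions. The function $\sqrt{x+1}-\sqrt{x}$ is well conditioned, but its subtraction loses about $\log_2x$ bits. Here the equivalent form $1/(\sqrt{x+1}+\sqrt{x})$ helps. They knew no general scheme for such adjustments, and suggested adding rewrite rules to the top-down approach.

The gap between a function and its expression can be much larger. For $x>0$, the function
\begin{align}
\exp\bigl(e^x+\exp(-e^x)\bigr)-\exp(e^x)\label{eq:example}
\end{align}
lies between $1$ and $2$ and has a bounded condition number, yet its subtraction cancels more than $e^x$ bits for large $x$. In several variables, many such scales can compete with each other.

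In this article we show that the cost of evaluation is governed by the function and not by its expression. We assume that the expression is \emph{non-oscillating}, meaning that the arguments of sine and cosine are bounded on the domain. Our results are the following.
\begin{enumerate}[1)]
\item A loop-free program, which uses only comparisons and the operations of \cite{KG}, evaluates the expression at a slightly perturbed input. Its working precision is linear in the output precision and the exponent lengths. The function must be defined and nonzero near the input (Theorem~\ref{thm:rewrite}). On an orthant, a nonvanishing $C^1$ function given by such an expression can thus be computed in one pass exactly when its condition number is bounded (Corollary~\ref{cor:onepass}).
\item Every function that is first-order definable from these operations can be approximated, again at a slightly perturbed input, within the time bound of the basic operations (Theorem~\ref{thm:definable}). This covers inverse functions, extrema over unbounded sets, and the variation of a function over a box. It extends Brent's bound \cite{Brent} from the elementary functions to their first-order closure.
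\item For every such function there is a top-down procedure whose precision requests match the information-theoretic lower bound at every input, up to shifts of four bits (Theorem~\ref{thm:topdown}).
\item The restriction on sine and cosine cannot be dropped (Theorem~\ref{thm:osc}).
\end{enumerate}

The upper bounds share one principle. After a small perturbation of the input, a quantity computed from logarithms and exponentials of moderate size is either exactly zero or not very small. The remaining work is to eliminate the exponentials that are not moderate.

The expression is fixed throughout, and all constants depend on it. The rules are obtained by compactness. We neither bound their number nor give an algorithm that produces them.

\paragraph{Overview}
Section~\ref{sec:rep} fixes the representation and the tools that we cite. Section~\ref{sec:pert} contains the perturbation analysis. We approximate expressions in Section~\ref{sec:rewrite} and definable functions in Section~\ref{sec:def}. Section~\ref{sec:top} gives the top-down procedure, and Section~\ref{sec:osc} treats oscillation. Related work and conclusions follow in Sections~\ref{sec:rel} and~\ref{sec:con}. Auxiliary results are proved in Appendix~\ref{app}.

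\section{Real Numbers: Representation \& Expressions}\label{sec:rep}

\subsection{Precision, Syntax and Cost}

We approximate reals by floating-point numbers $m2^k$, where the integers $m$ and $k$ are written in binary.

\begin{definition}
Put $d(x,y)=|\ln(x/y)|$ if $xy>0$, put $d(0,0)=0$, and put $d(x,y)=\infty$ otherwise. A number $\tilde x$ approximates $x$ with \emph{precision} $p$ if $d(x,\tilde x)\le2^{-p}$. The \emph{exponent length} of $x\neq0$ is $\ell(x)=\lceil\log_2(2+|\ln|x||)\rceil$, and $\ell(0)=1$.
\end{definition}

This precision differs from the relative precision of \cite{KG} by at most one bit. An approximation with precision $p$ is assumed to have a mantissa of $p+O(1)$ bits. For vectors, $d$, $\ell$ and $|\cdot|$ denote the maximum over the coordinates, and $\ln|x|$ and $e^u$ are taken coordinatewise. We write
\[
B(x,q)=\{x':d(x,x')\le2^{-q}\},\qquad Q(u,b)=\{u':|u-u'|\le2^{-b}\}.
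\]

We use the grammar of \cite{KG}, extended with variables:
\begin{equation}
\begin{aligned}
E::={}&x_i\mid c\mid -E\mid E+E\mid E\cdot E\mid 1/E\mid\sqrt{E}\mid{}\\
&e^E\mid\ln E\mid\arctan E\mid\sin E\mid\cos E,
\end{aligned}\label{eq:grammar}
\end{equation}
where $c\in\Q$. Expressions have their usual real meaning, and intermediate values may be zero.

Let $\cR_0$ be the ordered field of reals together with the restrictions of $\exp$ and $\tan$ to $[0,1]$. Let $\cR$ be $\cR_0$ together with the unrestricted exponential.

\begin{definition}
\emph{Definable} means first-order definable in $\cR$ without parameters. An \emph{$\cR_0$-function} is a function $\R^m\to\R$, $m\geq0$, that is definable in $\cR_0$ without parameters. An expression is \emph{non-oscillating} on a definable set $D$ if it is defined on $D$ and all its arguments of $\sin$ and $\cos$ are bounded on $D$.
\end{definition}

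Roots and $\arctan$ are definable in $\cR_0$, and so are $\exp$, $\ln$, $\sin$ and $\cos$ on compact rational subintervals of their domains. Hence a non-oscillating expression gives a definable function.

Fix a function $t$ such that $t(b)/b$ is nondecreasing and $t(2b)=O(t(b))$. We assume that $b$-bit multiplication, and $b$-bit approximation of $\exp$ and $\tan$ on $[0,1]$, take $O(t(b))$ bit operations. By \cite{Brent,HH} we may take $t(b)=b\log^2(b+1)$. Newton's method gives the same bound for division, roots, $\ln$ and $\arctan$. Reduction modulo $\ln2$ gives it for the conversions between $x$ and $\ln|x|$ when $\ell(x)=O(b)$.

\subsection{Tools from O-minimality}

The structure $\cR$ is o-minimal, and $\cR_0$ is polynomially bounded with rational exponents \cite{DMM}. We use the standard consequences of o-minimality \cite{Tame}: $C^1$ cell decomposition, uniform finiteness, definable choice, and the finiteness of the set of critical values of a definable $C^1$ function.

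We write $\R^*$ for an elementary extension of $\cR$. A subset $K\subseteq\R^*$ is \emph{closed} if it is closed under all $\cR_0$-functions. Such a set is a field. The smallest closed set containing $K$ and $y$ is $K\langle y\rangle$. Outside expressions of grammar~\eqref{eq:grammar}, partial operations are extended by the value $0$.

\begin{fact}[{\cite[Theorem B]{DS}}]\label{fact:terms}
Every definable function $\R^n\to\R$ is a composition of $\cR_0$-functions, $\exp$ and $\ln$.
\end{fact}

The cited theorem gives quantifier elimination and a universal axiomatization, and hence a piecewise description. The pieces can be merged because case distinction is an $\cR_0$-function.

\begin{fact}[{Wilkie inequality, \cite[Section 5]{Tconv}}]\label{fact:wilkie}
Let $v$ be the valuation of a convex subring of $\R^*$, let $K$ be closed, and let $y\in\R^*$. If the value group of $K\langle y\rangle$ is larger than that of $K$, then their quotient has dimension one over $\Q$, and the two residue fields coincide.
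\end{fact}

\section{Sensitivity to Generic Perturbations of the Arguments}\label{sec:pert}

In this section $u$ is an input, $1/N$ is an absolute accuracy, and $C$ ranges over the positive integers. Put $\Omega=\{(u,N)\in\R^n\times[2,\infty):|u|\le N\}$.

\begin{definition}
A definable set $Z\subseteq\Omega$ is \emph{thin} if there is an $i$ such that no fibre $\{u:(u,N)\in Z\}$ contains a segment of length $N^{-2}$ parallel to the $i$-th axis. \emph{Almost all} means all outside finitely many thin sets. A point of $\Omega$ with coordinates in some $\R^*$ is \emph{generic} if it lies in no thin set.
\end{definition}

Suppose that every generic point satisfies some member of a family of definable conditions. By the compactness theorem, almost all real points then satisfy some member of a finite subfamily. The next lemma shows that a bounded number of trials suffices to avoid the exceptions.

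\begin{lemma}\label{lem:grid}
Given finitely many thin sets, there is a power of two $L\ge2$ with the following property. Let $b\geq1$, $|u|\le2^b$ and $N=L2^b$. The \emph{grid points} $u'=u+j/N$, $j\in\{0,\dots,L-1\}^n$, lie in $Q(u,b)$, and for more than half of them $(u',N)$ lies in $\Omega$ and outside the thin sets.
\end{lemma}

\begin{proof}
All grid points satisfy $|u'-u|<2^{-b}$ and $|u'|\le N$. Consider one thin set and its direction. Uniform finiteness gives an $M$ such that each line in this direction meets each fibre in at most $M$ intervals or points. An interval cannot contain two grid points, since $1/N\ge N^{-2}$. So the thin set contains at most $ML^{n-1}$ grid points. Choose $L$ larger than twice the sum of the numbers $M$.
\end{proof}

For a generic point $(u,N)$, define
\[
\cO=\{a\in\R^*:|a|\le N^C\text{ for some }C\},\quad
\fm=\{a\in\R^*:|a|\le N^{-C}\text{ for all }C\}.
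\]
Then $\cO$ is a convex subring with maximal ideal $\fm$. Let $F$ be the smallest closed set that contains $u_1,\dots,u_n$, is closed under $\ln$, and contains $e^c$ whenever $c\in F$ and $|c|\le C\ln N$ for some $C$.

\begin{theorem}\label{thm:gap}
At a generic point, every nonzero $a\in F$ satisfies $N^{-C}\le|a|\le N^C$ for some $C$.
\end{theorem}

\begin{proof}
Since $F$ is a field, it suffices to show $F\subseteq\cO$.

\medskip\noindent\textbf{Derivatives.}
On a cell that is not open, some coordinate is a function of the preceding ones. Such a cell therefore gives a thin set. So $u$ lies in no definable set with empty interior. It follows that every definable $g:\R^n\to\R$ is $C^1$ near $u$, and that two such functions which agree at $u$ agree near $u$. For $a=g(u)$ we may thus define $\partial_ia=(\partial g/\partial u_i)(u)$. We claim:
\begin{enumerate}[i.]
\item If $a\in\fm$, then $\partial_ia\in\fm$.
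\item If $a\in\fm$ and $\partial_ia=0$ for all $i$, then $a=0$.
\end{enumerate}
For (i), consider the points of $\Omega$ near which $g$ is $C^1$ and at which $|\partial g/\partial u_i|\ge N^{-C}$ and $|g|\le N^{-C-4}$. A segment in direction $i$ inside this set has length at most $2N^{-4}<N^{-2}$. So the set is thin and does not contain $(u,N)$. For (ii), note that $a$ is one of the finitely many critical values of $g$. Hence $a\in\R\cap\fm=\{0\}$.

\medskip\noindent\textbf{Induction.}
The field $F$ is the union of a chain $F_{j+1}=F_j\langle y_{j+1}\rangle$. Here $F_0\subseteq\R$ is the smallest closed set, and $y_{j+1}\notin F_j$. Each $y_{j+1}$ is a coordinate of $u$, or $\ln c$ with $0<c\in F_j$, or $e^c$ with $c\in F_j$ and $|c|\le C\ln N$.

We show that each $F_j$ lies in $\cO$ and is closed under the $\partial_i$. Assume this for $F_j$, so that $F_j\cap\fm=\{0\}$, and write $y=y_{j+1}$. In all three cases $y\in\cO$.

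Suppose that $y-a\in\fm$ for some $a\in F_j$. In the first two cases, put $w=y-a$. Then $\partial_iw\in F_j$. In the third case $y$ is a unit of $\cO$, so $y/a\in1+\fm$, and we put $w=\ln(y/a)$. Then $\partial_iw=\partial_ic-\partial_ia/a\in F_j$. In every case $w\in\fm$, so (i) gives $\partial_iw\in F_j\cap\fm=\{0\}$. By (ii) we get $w=0$. Thus $y=a$, a contradiction.

So adjoining $y$ enlarges the residue field. By Fact~\ref{fact:wilkie} the value group stays trivial, which means $F_{j+1}\subseteq\cO$.

Finally, no $y_k$ is an $\cR_0$-function of its predecessors. Hence $(y_1,\dots,y_{j+1})$ lies in an open cell of every cell decomposition definable in $\cR_0$, and all $\cR_0$-functions are $C^1$ near it. Since $\partial_iy_k\in F_{j+1}$, the chain rule shows that $F_{j+1}$ is closed under the $\partial_i$.
\end{proof}

\section{Approximating Expressions by Guarded Rewriting}\label{sec:rewrite}

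To obtain about $b$ bits of $\sqrt{x+1}-\sqrt x$, we can evaluate it as written with $2b$ bits when $x\le2^b$, and use $1/(2\sqrt x)$ otherwise. We show that such a finite case distinction always exists.

\subsection{Guards and Rules}

\begin{definition}
An expression $H$ in the variables $u,N$ is \emph{$C$-safe} at a point if it is defined there and:
\begin{itemize}
\item all its subexpressions have modulus at most $N^C$;
\item all arguments of inverse, square root and $\ln$, and all values of $\exp$, have modulus at least $N^{-C}$;
\item all arguments of $\sin$ and $\cos$ have modulus at most $C$.
\end{itemize}
It is \emph{safe} if it is $C$-safe for some $C$. A \emph{guard} is a finite list of pairs $(H,C)$. It \emph{holds} if each $H$ is $C$-safe and $H\ge N^{-C}$. It \emph{holds weakly} if this is true with $C+1$ in place of each $C$. A \emph{rule} consists of an expression $G$ in $u$ and a guard that contains a pair $(1+G\cdot G,C)$.
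\end{definition}

On the safe ranges, every operation has Lipschitz constant $N^{O(1)}$. So a guard can be checked in one bottom-up evaluation with $O(\log N)$ bits. Before each operation, we compare its arguments with thresholds between those for $C$ and those for $C+1$, and reject at the first violation. This check accepts if the guard holds, and accepts only if it holds weakly. If it accepts the guard of a rule, it also yields $G$ with error at most $1/N$.

\begin{proposition}\label{prop:rules}
Let $E(u)$ be non-oscillating on $D$, and put
\[
\Omega_E=\{(u,N)\in\Omega:u\in D,\ |E(u)|\le N\}.
\]
There are finitely many rules such that, at almost all points of $\Omega_E$, the guard of some rule holds, and every rule whose guard holds weakly satisfies $|E-G|\le1/N$.
\end{proposition}

\begin{proof}
Fix a generic point $\xi$ of $\Omega_E$. Say that a statement is true \emph{eventually} if there is a guard which holds at $\xi$, such that the statement is true at almost all real points of $\Omega_E$ where this guard holds weakly. These sets of points are definable and closed under finite intersections. Their defining formulas are satisfied by $\xi$, so they are nonempty. We identify functions that are eventually equal.

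We will find an expression $G$ in $u$, safe at $\xi$, such that eventually $|E-G|\le1/N$. This gives a rule whose guard holds at $\xi$ and which is correct at almost all points where its guard holds weakly. Since $\xi$ is arbitrary, the proposition then follows by compactness.

\medskip\noindent\textbf{Coefficients.}
Let $k$ be the set of values at $\xi$ of those expressions in $u$ that are safe at $\xi$. Then $k\subseteq F$. By Theorem~\ref{thm:gap}, $k$ is a field, and it is closed under square roots and logarithms of positive elements. It is also closed under $\arctan$, under $\sin$ and $\cos$ of finite elements, and under $\exp$ of elements bounded in modulus by some $C\ln N$.

Suppose that $G$ is safe at $\xi$ and has the value $0$ there. We claim that $G=0$ eventually. Otherwise, compactness gives a generic point $\xi'$ at which $G\ne0$, and at which every guard that holds at $\xi$ holds weakly. The expressions $N^{-C}\pm G$ occur in such guards, for every $C$. So $G$ is safe at $\xi'$ and has a nonzero value in $\fm$. This contradicts Theorem~\ref{thm:gap} at $\xi'$.

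Hence each $c\in k$ determines a function, compatibly with all the operations. Guards give the following properties.
\begin{itemize}
\item If $c\ne0$, then eventually $c$ has the same sign as at $\xi$, and $N^{-C}\le|c|\le N^C$ for some $C$.
\item Either $|c|\le C\ln N$ for some $C$, both at $\xi$ and eventually, or else for every $C$ we eventually have $|c|\ge C\ln N$.
\end{itemize}

\medskip\noindent\textbf{Series.}
A positive function $\gamma$ is \emph{small} if, for every $C$, eventually $\gamma\le N^{-C}$. A \emph{scale} is a multiplicative group $\Gamma$ of positive functions with two properties. It is a finite-dimensional $\Q$-vector space under rational powers, and for each $\gamma\ne1$ in $\Gamma$, either $\gamma$ or $1/\gamma$ is small. Thus $\Gamma$ is totally ordered. A \emph{chart} is a basis $\nu=(\nu_1,\dots,\nu_r)$ of small elements. By Lemma~\ref{lem:chart} (see Appendix~\ref{app}), any finitely many small elements of $\Gamma$ have the form $\nu^\beta$, $\beta\in\N^r$, in a common chart.

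A \emph{series} is a function that eventually equals
\[
\sum_{\beta\in\N^r}P_\beta(a)\,\nu^\beta .
\]
Here $\nu$ is a chart, $a$ is one finite tuple from $k$, and the $P_\beta$ are polynomials over $\Q$. We require a $C$ such that eventually $|P_\beta(a)|\le N^{C(1+\beta_1+\dots+\beta_r)}$ for all $\beta$ simultaneously. The sum then converges eventually.

The ideal of polynomial relations of $a$ over $\Q$ is finitely generated. So eventually all coefficients that are zero in $k$ vanish simultaneously, and we may omit them. The letter $T$ always denotes a series without constant term. For every $C$, eventually $|T|\le N^{-C}$.

We can pass to any chart, of $\Gamma$ or of a larger scale, in which the $\nu_i$ are monomials. This maps the exponents injectively and does not lower total degrees, so it preserves the bound. Series are therefore closed under sums and products. We can also substitute $T$ into any convergent power series over $\Q$. Indeed, on a polydisc of radius $N^{-C'}$ with $C'$ large, the sum of the moduli of the terms of $T$ is below any prescribed positive constant.

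Let $\cK(\Gamma)$ be the set of products of an element of $\Gamma$ and a series. It is a ring, because we can factor the larger element of $\Gamma$ out of a sum. We claim that each of its elements is $0$ or has the form
\begin{align}
g=c\,\gamma\,(1+T),\qquad 0\ne c\in k,\quad\gamma\in\Gamma.\label{eq:normal}
\end{align}
By Dickson's lemma, a nonempty support has finitely many coordinatewise minimal exponents $\beta^1,\dots,\beta^m$. Let $\nu^{\beta^1}$ be the largest of the corresponding monomials. Pass to a chart in which all $\nu_i$ and all $\nu^{\beta^j-\beta^1}$ are monomials, and divide by the term with exponent $\beta^1$. This shifts the degrees by a constant and adds the inverse of one coefficient to $a$. The claim follows.

Call $g$ \emph{limited} if $g=0$, or if $\gamma$ in \eqref{eq:normal} is small or equal to $1$. Then $g=c_0+T_0$ with $c_0\in k$. If $g$ is not limited, it eventually has constant sign, and for every $C$ eventually $|g|\ge N^C$.

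\medskip\noindent\textbf{Induction on the expression.}
We construct a scale $\Gamma$ with $\ln\Gamma\subseteq\cK(\Gamma)$ such that $\cK(\Gamma)$ contains all subexpressions of $E$. We start with $\Gamma=\{1\}$. Then $\cK(\Gamma)=k$ contains the variables and constants. Ring operations stay in $\cK(\Gamma)$, and operations on $0$ give constants. So let the argument $g$ of the next operation have the form \eqref{eq:normal}.
\begin{enumerate}[1.]
\item For $1/g$, $\sqrt g$ and $\ln g$, we apply the operation to the three factors, using its power series for $1+T$. In the last two cases $c>0$, because $E$ is defined on $D$.
\item If $g$ is limited, then eventually
\[
\arctan g=\arctan c_0+\arctan\frac{T_0}{1+c_0^2+c_0T_0},
\]
and the fraction is a series without constant term. Otherwise we use $\arctan g=\pm2\arctan1-\arctan(1/g)$.
\item An argument $g$ of $\sin$ or $\cos$ is bounded. So it is limited and $c_0$ is finite, and the addition formulas apply to $c_0+T_0$.
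\item Consider $e^g$. Suppose that for some $\gamma'\in\Gamma$, the function $h=g-\ln\gamma'$ is limited and its constant term satisfies $|c_0|\le C\ln N$. Writing $h=c_0+T_0$, we get $e^g=\gamma'e^{c_0}e^{T_0}\in\cK(\Gamma)$.

Otherwise, for every $\gamma'\in\Gamma$, either $e^g/\gamma'$ or its inverse is small. Then $\Gamma$ and the rational powers of $e^g$ generate a scale $\Gamma'$. It satisfies $\ln\Gamma'\subseteq\cK(\Gamma)\subseteq\cK(\Gamma')$, and we replace $\Gamma$ by $\Gamma'$.
\end{enumerate}
At the end $E\in\cK(\Gamma)$. Since $|E|\le N$, it is limited, say $E=c_0+T_0$. We take for $G$ a safe expression for $c_0$.
\end{proof}

\subsection{A Loop-Free Program}

\begin{theorem}\label{thm:rewrite}
Let $f$ be given by an expression that is non-oscillating on $D\subseteq(\R\setminus\{0\})^n$. There is a loop-free program with the following properties. It has access to $2^b$, and performs a bounded number of comparisons and operations of grammar~\eqref{eq:grammar}, each with precision $O(b)$. Suppose that its floating-point input $x$ satisfies $\ell(x)\le b$ and $B(x,b)\subseteq D$, and that $f\ne0$ and $\ell(f)\le b$ on $B(x,b)$. Then its output approximates $f(x')$ with precision $b$, for some $x'\in B(x,b)$.
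\end{theorem}

\begin{proof}
First let $E(u)$ be non-oscillating on a set that contains $Q(u,b)$. Assume that $|u|\le2^b$, and that $|E|\le2^b$ on this cube. Take the rules and thin sets of Proposition~\ref{prop:rules}, and the grid of Lemma~\ref{lem:grid}. At each grid point, evaluate the first rule whose guard is accepted, or record $0$ if there is none. Return a median of these values.

More than half of the values are within $2/N\le2^{-b}$ of $E(Q(u,b))$. This set is an interval, because $E$ is continuous. So the median is also within $2^{-b}$ of it. We only need $u$ to $O(b)$ bits, as its error is one more rounding error in the evaluation of the rules.

Now branch on the sign vector $s$ of $x$, and put $u=\ln|x|$ and $f_s(u)=f(s_1e^{u_1},\dots,s_ne^{u_n})$. The expressions $f_s/\sqrt{f_s^2}$ and $\frac12\ln f_s^2$ are non-oscillating on the set where $f_s$ is defined and nonzero. Apply the construction above to both, with $b+1$ in place of $b$. The first result determines the sign of $f$. We exponentiate the second with precision $b+1$ and attach this sign.
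\end{proof}

In particular the running time is $O(t(b))$, however large or small the intermediate values of the original expression are.

\section{Approximating Definable Functions}\label{sec:def}

A top-down procedure must also decide whether its inputs are precise enough. This is a quantified statement about all points of a box. We therefore turn to definable sets and functions.

\subsection{Terms}

A \emph{primitive} is an $\cR_0$-function of the form $\varphi\circ\operatorname{pr}$. Here $\operatorname{pr}$ is the nearest-point projection onto a compact rational box, and $\varphi$ is analytic near the box and computable on it to $b$ bits in time $O(t(b))$. Primitives are Lipschitz. We allow primitives without arguments, which are constants.

A \emph{basic term} is built from variables, primitives, field operations and roots. A \emph{log-term} may also use $\ln$, and a \emph{term} may use both $\ln$ and $\exp$. Terms can express case distinctions, since $\sgn z=z/\sqrt{z^2}$ under the convention $1/0=0$. By Proposition~\ref{prop:basic} (see Appendix~\ref{app}), every $\cR_0$-function is given by a basic term.

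A term is \emph{$C$-moderate} at $(u,N)$ if the value of each subterm is zero or has modulus in $[N^{-C},N^C]$. In that case it can be evaluated with error $1/N$ in time $O(t(\log N))$. We work with $O(\log N)$ bits, and replace computed values of modulus below $N^{-C}/2$ by an exact zero. Each operation then amplifies errors by at most $N^{O(1)}$. If the term is not $C$-moderate, we stop within the same time and return an arbitrary value.

The next lemma adapts the embedding argument of van den Dries, Macintyre and Marker \cite[Section 4]{DMM}.

\begin{lemma}\label{lem:log}
The indicator function of every definable set $X$ is given by a log-term.
\end{lemma}

\begin{proof}
Let $u,u'$ be tuples in $\R^*$ at which each log-term has the same sign. By compactness, it suffices to show that $u\in X$ if and only if $u'\in X$.

The map $\tau(u)\mapsto\tau(u')$, for log-terms $\tau$, is an order isomorphism $\sigma:K\to K'$ between closed sets. The set $K$ is closed under $\ln$, and $\sigma$ commutes with $\ln$ and all $\cR_0$-functions. We show that any such $\sigma$ extends, with the same properties, to a set that contains $\mu=e^g$ for a given $g\in K$.

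Assume $\mu\notin K$, and let $v$ be the valuation of the ring of finite elements. If $v(\mu)=v(a)$ with $0<a\in K$, then $g-\ln a$ is finite, and hence $\mu=a\,e^{g-\ln a}\in K$. So $v(\mu)$ is a new value. By Fact~\ref{fact:wilkie}, each positive element of $K\langle\mu\rangle$ has the form $a\mu^qw$, with $0<a\in K$, $q\in\Q$ and $1/C\le w\le C$ for some $C$.

For $0<a\in K$, the order between $a$ and $\mu$ is the order between $\ln a$ and $g$. Thus $e^{\sigma(g)}$ realizes the image of the cut of $\mu$. By o-minimality, $\sigma$ extends to $K\langle\mu\rangle$ with $\sigma(\mu)=e^{\sigma(g)}$, preserving the order and all $\cR_0$-functions. In the identity
\[
\ln(a\mu^qw)=\ln a+qg+\ln w,
\]
the last summand is an $\cR_0$-function of $w$. So $K\langle\mu\rangle$ is closed under $\ln$, and $\sigma$ commutes with $\ln$.

A map that commutes with $\ln$ also commutes with every exponential that lies in its domain. By Fact~\ref{fact:terms}, finitely many extensions show that the indicator function of $X$ has the same value at $u$ and $u'$.
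\end{proof}

For the values of a function we do need exponentials, but only moderate ones.

\begin{lemma}\label{lem:cand}
Let $\varphi:\R^n\to\R$ be definable. There are a constant $C$ and finitely many terms $\tau_j$ such that, for almost all $(u,N)\in\Omega$ with $|\varphi(u)|\le N$, some $\tau_j$ is $C$-moderate and satisfies $|\tau_j(u)-\varphi(u)|\le1/N$.
\end{lemma}

\begin{proof}
Take a generic point with $|\varphi(u)|\le N$, and let $v$ be the valuation of $\cO$. Consider closed sets $K=F\langle\mu_1,\dots,\mu_r\rangle$ such that:
\begin{itemize}
\item $\mu_j>0$ and $\ln\mu_j\in K$;
\item the $v(\mu_j)$ span the value group of $K$ over $\Q$;
\item $K\cap\cO\subseteq F+\fm$.
\end{itemize}
By Theorem~\ref{thm:gap}, $F$ itself is such a set. Each positive element of $K$ has the form $c\mu^q(1+\varepsilon)$, with $0<c\in F$, $q\in\Q^r$ and $\varepsilon\in K\cap\fm$. So $K$ is closed under $\ln$.

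Let $g\in K$. If $v(e^g)=v(\mu^q)$ for some $q$, then $h=g-\ln\mu^q$ satisfies $|h|\le C\ln N$ for some $C$. Write $h=c+\varepsilon$ with $c\in F$ and $\varepsilon\in\fm$. Then $e^c\in F$, and $e^g=\mu^qe^ce^\varepsilon\in K$. Otherwise we adjoin $\mu_{r+1}=e^g$, and Fact~\ref{fact:wilkie} preserves the three properties.

By Fact~\ref{fact:terms}, some such $K$ contains $\varphi(u)$. Hence $\varphi(u)\in F+\fm$. Each element of $F$ is the value of a term whose subterms all have values in $F$. By Theorem~\ref{thm:gap}, this term is $C$-moderate for some $C$. Compactness completes the proof.
\end{proof}

\subsection{Deciding and Evaluating}

\begin{theorem}\label{thm:definable}
Let $X\subseteq\R^n$ and $\varphi:\R^n\to\R$ be definable. There are deterministic procedures which take $b\geq1$ and a dyadic vector $u$ of $O(b)$ bits with $|u|\le2^b$, run in time $O(t(b))$, and behave as follows.
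\begin{enumerate}[i.]
\item \textsc{Test}$(X,u,b)$ accepts only if $Q(u,b)$ meets $X$, and rejects only if $Q(u,b)$ meets the complement of $X$.
\item \textsc{Eval}$(\varphi,u,b)$ either fails, or returns $y$ with $|y-\varphi(u')|\le2^{-b}$ for some $u'\in Q(u,b)$. It does not fail if $|\varphi|\le2^b$ on $Q(u,b)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\tau$ be the log-term of Lemma~\ref{lem:log}. At a generic point, all its subterms have values in $F$. By Theorem~\ref{thm:gap} and compactness, there is a $C$ such that $\tau$ is $C$-moderate at almost all points. Evaluate $\tau$ on the grid of Lemma~\ref{lem:grid}, round the results to $0$ or $1$, and take a majority vote. More than half of the votes are correct for their grid points, so at least one winning vote is correct.

(ii) Put $\delta=2^{-b}$. Evaluate all terms of Lemma~\ref{lem:cand} on the grid for $b+3$, and discard results of modulus above $2^{b+1}$. This gives a bounded number of candidates. If $|\varphi|\le2^b$ on $Q(u,b)$, then some candidate $y$ and some grid point $u'$ satisfy
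\begin{align}
|u'-u|\le\delta/8,\qquad|y-\varphi(u')|\le2/N\le\delta/8.\label{eq:good}
\end{align}
To select a candidate, we use the definable set
\[
Y=\{(u,y,r):\exists u'\ (|u'-u|\le r\ \wedge\ |\varphi(u')-y|\le r)\}.
\]
Return the first $y$ for which \textsc{Test}$(Y,(u,y,\delta/2),b+3)$ accepts, and fail if there is none. If \eqref{eq:good} holds, the whole tested cube lies in $Y$, so $y$ is accepted. If $y$ is accepted, the tested cube meets $Y$. Then some $u'$ has $|u'-u|\le3\delta/4$ and $|\varphi(u')-y|\le3\delta/4$.
\end{proof}

Multiplication, $\exp$ and $\tan$ on $[0,1]$ are themselves definable. So the time bound can only be improved by computing these three functions faster, and any such improvement of $t$ passes to all definable functions.

\section{Top-Down Evaluation with Near-Optimal Precision}\label{sec:top}

Let $f:D\to\R$ be definable, with $D\subseteq(\R\setminus\{0\})^n$. A procedure learns about its input $x\in D$ only through requests \textsc{Compute}$(x,q)$, which return an approximation with precision $q$. It is \emph{correct} if each output approximates $f(x)$ with the desired precision $p$, for every $x\in D$ and all valid answers. Define
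\[
\rho(x,p)=\min\{q\in\N:d(f(x),f(x'))\le2^{-p}\text{ for all }x'\in D\cap B(x,q)\},
\]
with $\min\emptyset=\infty$. This quantity depends only on the function $f$.

\begin{proposition}\label{prop:lower}
Suppose that each request for precision $q$ is answered with precision $q+1$. If a correct deterministic procedure halts on $x$ and $p\ge1$, and $q_{\max}$ bounds its requests, then $q_{\max}\ge\rho(x,p-1)-1$.
\end{proposition}

\begin{proof}
The same answers are valid for every $x'\in D\cap B(x,q_{\max}+1)$. So the output approximates both $f(x)$ and $f(x')$ with precision $p$. Hence $d(f(x),f(x'))\le2^{1-p}$.
\end{proof}

For a sign vector $s$, put $f_s(u)=f(s_1e^{u_1},\dots,s_ne^{u_n})$. Let $A_s(u,r)$ be the set of points of its domain within distance $r$ of $u$. We use the definable objects
\begin{align*}
X_s&=\{(u,r,h):d(f_s(u'),f_s(u''))\le h\text{ for all }u',u''\in A_s(u,r)\},\\
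\sigma_s(u,r)&=\inf\{\sgn f_s(u'):u'\in A_s(u,r)\},\\
\lambda_s(u,r)&=\inf\{\ln|f_s(u')|:u'\in A_s(u,r)\},
\end{align*}
where an infinite infimum is replaced by $0$. Algorithm~\ref{alg} runs through an increasing sequence of precisions $q_1<q_2<\cdots$. It stops when $f$ varies little over all inputs that are still possible.

\begin{algorithm}
\caption{Top-Down Evaluation}\label{alg}
\begin{algorithmic}[1]
\Require $x\in D$
\Procedure{Compute}{$f(x),p$}
\For{$q=q_1,q_2,\dots$}
  \State $\tilde x\gets\textsc{Compute}(x,q)$; \ $s\gets\sgn\tilde x$; \ $\varepsilon\gets2^{-q}$
  \State $u\gets\ln|\tilde x|$, with absolute error at most $\varepsilon$
  \State Choose $b\ge p+q+\ell(\tilde x)+3$, within $O(1)$ of this bound
  \If{$\textsc{Test}(X_s,(u,4\varepsilon,2^{-p-1}),b)$ accepts} \textbf{break}
  \EndIf
\EndFor
\State $\sigma\gets\textsc{Eval}(\sigma_s,(u,3\varepsilon),b)$, rounded to an integer
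\If{$\sigma=0$} \Return $0$
\EndIf
\Repeat
  \State $y\gets\textsc{Eval}(\lambda_s,(u,3\varepsilon),b)$; \ $b\gets2b$
\Until{\textsc{Eval} does not fail}
\State \Return $\sigma e^y$, computed with precision $p+2$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:topdown}
Algorithm~\ref{alg} is correct. It leaves its first loop at the latest when $q\ge\rho(x,p+3)+3$, and it then halts. Each pass of this loop takes time $O(t(p+q+\ell(x)))$. The remaining steps take time $O(t(p+q+\ell(x)+\ell(f(x))))$.
\end{theorem}

\begin{proof}
Put $\eta=2^{-p}$ and $\delta=2^{-b}$, for the value of $b$ in the current pass. Then $\delta\le\min(\varepsilon,\eta)/8$. The point $u_0=\ln|x|$ is within $2\varepsilon$ of $u$.

Suppose the test accepts. Then $f_s$ varies by at most $\eta/2+\delta$, in the distance $d$, on the set $A=A_s(u,4\varepsilon-2\delta)$. In particular, $\sgn f_s$ is constant on $A$. For all $(u',r')$ within $\delta$ of $(u,3\varepsilon)$, we have
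\[
u_0\in A_s(u',r')\subseteq A .
\]
Hence $\sigma=\sgn f(x)$. If $\sigma\ne0$, then $\lambda_s(u',r')$ is within $\eta/2+\delta$ of $\ln|f(x)|$. So the second loop ends at the latest when $2^b\ge|\ln|f(x)||+1$. The output is at distance at most $\eta/2+2\delta+\eta/4\le\eta$ from $f(x)$.

Now suppose $q\ge\rho(x,p+3)+3$. Then $f_s$ varies by at most $\eta/4$ on $A_s(u_0,8\varepsilon)$. Every $(u',r',h')$ in the tested cube satisfies $A_s(u',r')\subseteq A_s(u_0,6\varepsilon+2\delta)$ and $h'\ge3\eta/8$. So the cube lies in $X_s$, and the test accepts.

The time bounds follow from Theorem~\ref{thm:definable}, since the costs in the second loop grow geometrically.
\end{proof}

With $q_j=j$, no request exceeds $\rho(x,p+3)+3$. By Proposition~\ref{prop:lower}, this is at most four bits more than every correct procedure can be forced to request for precision $p+4$. Alternatively, we can make one request to learn the exponents, and then double $q$, starting from about $p+\ell(x)$. The total time is then
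\[
O\bigl(t(p+\rho(x,p+3)+\ell(x)+\ell(f(x)))\bigr).
\]

We can now extend the correspondence of \cite{KG} between iteration and conditioning from operations to expressions.

\begin{corollary}\label{cor:onepass}
Let $D$ be a union of open orthants. Let $f$ be a nowhere vanishing $C^1$ function given by an expression that is non-oscillating on $D$. The following are equivalent.
\begin{enumerate}[i.]
\item The condition number $\kappa(x)=\sum_i|x_i\,\partial_if(x)/f(x)|$ is bounded on $D$.
\item Some correct procedure always halts and never requests more than $p+O(1)$ bits.
\item One request for $p+O(1)$ bits, followed by a bounded number of comparisons and operations of grammar~\eqref{eq:grammar} at precision $O(p+\ell(x))$, gives $f(x)$ with precision $p$.
\end{enumerate}
\end{corollary}

\begin{proof}
Assume (i). Then $\ln|f_s|$ is Lipschitz for each orthant of $D$, so $\ell(f(x))\le\ell(x)+O(1)$. For a large constant $c$, request $\tilde x$ with precision $p+c$, and apply Theorem~\ref{thm:rewrite} to $\tilde x$ with $b=p+\ell(\tilde x)+c$. The Lipschitz bound gives (iii). Clearly (iii) implies (ii). If no request exceeds $p+c$, then Proposition~\ref{prop:lower} gives $\rho(x,p-1)\le p+c+1$. Letting $p\to\infty$, we obtain $\kappa(x)\le2^{c+2}$.
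\end{proof}

For example, expression~\eqref{eq:example} can be evaluated for all $x>0$ in one pass and in time $O(t(p+\ell(x)))$.

\section{Oscillating Expressions}\label{sec:osc}

We now show that good conditioning does not bound the cost when trigonometric arguments are unbounded.

\begin{theorem}\label{thm:osc}
For every $k$ there is an expression $f$ of grammar~\eqref{eq:grammar}, defined on $(1,\infty)\setminus\mathbb Z$, with two properties. It extends to a $C^1$ function on $(1,\infty)$ with condition number at most $5$. No correct procedure evaluates it in time bounded by a tower of $k$ exponentials in $p+\ell(x)$.
\end{theorem}

\begin{proof}
By the time hierarchy theorem, there is a Kalm\'ar elementary function $\chi:\N\to\{0,1\}$ that cannot be computed in time bounded by a tower of $k+1$ exponentials in the input length. Every Kalm\'ar elementary function is a composition of constants, addition, multiplication, $2^m$, truncated subtraction and integer division \cite{Mazzanti,Marchenkov}.

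All of these are available in the grammar. We have $2^m=e^{m\ln2}$, $\pi=4\arctan1$ and $\max(z,0)=(z+\sqrt{z^2})/2$. For $z\notin\mathbb Z$,
\[
\lfloor z\rfloor=z-\frac12+\frac1\pi\arctan\frac{\cos\pi z}{\sin\pi z}.
\]
For $m'\ge1$, the integer quotient of $m$ by $m'$ is the floor of the non-integer $(m+\frac12)/m'$. The case $m'=0$ is handled with $\max(m',1)$ and $\min(m',1)$. Hence
\[
f(x)=1+\chi(\lfloor x\rfloor)\,\frac{\sin^2\pi x}{x}
\]
is an expression. It extends to a $C^1$ function, because $\sin^2\pi x$ has double zeros at the integers. Moreover $f\ge1$ and $|xf'(x)|\le\pi+1$.

At $x=m+\frac12$, the value is $1+\chi(m)/x$. An approximation with precision $\lceil\log_2m\rceil+4$ determines $\chi(m)$, and here $p+\ell(x)=O(\log m)$. So a procedure with the stated running time would contradict the choice of $\chi$.
\end{proof}

\section{Related Work}\label{sec:rel}

Bottom-up evaluation is used in \cite{Muller}, and top-down evaluation in \cite{MM,KG}. Van der Hoeven \cite{vdH06}, and Yadrov, Kumar and Panchekha \cite{YKP}, reduce the cost of recomputation by choosing a precision for each node. These methods evaluate the given expression, so they pay for the bits that it cancels. Herbie \cite{Herbie} searches for rewritings, series expansions and case distinctions, and judges them on sampled inputs. Theorem~\ref{thm:rewrite} shows that a finite case distinction, with thresholds that depend on the precision, always exists for non-oscillating expressions if the working precision may grow by a constant factor.

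Demmel, Dumitriu and Holtz \cite{DDH} study the accurate evaluation of polynomials at exact inputs in rounded arithmetic, and show that it can be impossible. Our results differ in allowing a small perturbation of the input. Beltr\'an, Noferini and Vannieuwenhoven \cite{BNV} give conditions under which stable algorithms compose stably. They require that the parts are not much worse conditioned than the whole, which fails for \eqref{eq:example}. Perturbing an input so that predicates become decidable at low precision is the idea of controlled perturbation in computational geometry \cite{MOS}.

The series in Section~\ref{sec:rewrite} follow the multiseries algorithms for exp-log functions at infinity \cite{RSSH}. Van der Hoeven \cite{vdH95} proposed using such expansions for numerical work with very large constants. What we add is one finite set of rules that covers all inputs and precisions in several variables. The derivative argument in Theorem~\ref{thm:gap} is modelled on the classical independence proofs for exponentials and logarithms in differential algebra.

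Brent \cite{Brent} proved his bound for the elementary functions on compact intervals. The structure theory behind Section~\ref{sec:def} is due to van den Dries, Macintyre, Marker, Speissegger, Wilkie and Miller \cite{vdD88,DMM,Wilkie,Tconv,DS,Miller}. Binyamini, Carmon and Novikov \cite{BCN} recently proved sharp quantitative forms of several of these results. Those bounds concern geometric complexity, whereas Theorem~\ref{thm:definable} concerns running time.

\section{Conclusion}\label{sec:con}

For a fixed non-oscillating expression, the cost of exact evaluation is determined by the sensitivity of the function and the exponent lengths of its inputs and output. Cancellation inside the expression contributes only a constant factor. In the well-conditioned case, finitely many guarded rules give the result in one pass. In general, we can also decide when to stop iterating, within the time bound of the basic operations.

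Two questions remain. The first is to generate the procedures from the expression. Doing so for all of Theorem~\ref{thm:definable} would decide the theory of real exponentiation, a problem tied to Schanuel's conjecture \cite{MW}. The second is to bound the number of rules, and the factor in the working precision, in terms of the size of the expression.

\appendix

\section{Auxiliary Propositions \& Lemmas}\label{app}

The first lemma is a rational version of the classical Perron transformation. We apply it to a scale, written additively, with the small elements as the positive ones.

\begin{lemma}\label{lem:chart}
In a finite-dimensional totally ordered $\Q$-vector space, any finitely many positive elements are combinations, with coefficients in $\N$, of one basis of positive elements.
\end{lemma}

\begin{proof}
Start with any basis $e_1,\dots,e_r$ of positive elements, and treat the given elements in turn. Suppose the current one contains $w=ae_i-a'e_j$ in its expansion, with $a,a'>0$. If $w>0$, replace $e_i$ by $w$. Otherwise replace $e_j$ by $-w$. The old basis lies in the nonnegative cone of the new one, and the current element has one nonzero coordinate fewer. The process ends when all its coordinates are nonnegative. Finally, divide the basis by a common denominator.
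\end{proof}

A holomorphic germ at a point of $\mathbb C^m$ is \emph{fast} if, on some rational box around the point, it is definable in $\cR_0$ without parameters and computable to $b$ bits in time $O(t(b))$. The point itself need not be computable. Polynomials over $\Q$ are fast. So are $\exp$, and $\tan$ away from its poles.

\begin{lemma}\label{lem:fast}
Fast germs are closed under ring operations, inversion of units, composition, partial derivatives and implicit functions. They are also closed under Weierstrass division with respect to a variable that is centred at $0$.
\end{lemma}

\begin{proof}
The first three claims follow because holomorphic functions are locally Lipschitz. For a derivative, use a difference quotient with step $2^{-b-O(1)}$ and $2b+O(1)$ bits. For an implicit function with invertible Jacobian, start Newton's method at a fixed rational point near the solution. On a small box it converges quadratically and uniformly. If we double the precision in each step, the total cost is $O(t(b))$. All these functions have first-order descriptions.

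\medskip\noindent\textbf{Approximate factorization.}
Let $P$ be monic, of fixed degree $m$, with bounded coefficients. We claim that in time $O(t(b))$ we can find $w_1,\dots,w_m$ such that the coefficients of $P(w)-\prod_j(w-w_j)$ have modulus at most $2^{-b}$. We use recursive splitting, as in \cite{Sch}.

Let $m\ge2$. After a bounded shift, $P=w^m+a_2w^{m-2}+\dots+a_m$. If all $|a_j|$ are below the tolerance, take all roots to be $0$. Otherwise, rescale $w$ by a power of two so that $\frac12\le\max|a_j|^{1/j}\le1$. The polynomials normalized in this way form a compact set. Each has at least two distinct roots, and so splits into two coprime monic factors of positive degree. By the implicit function case, these factors are locally fast functions of the coefficients. Finitely many boxes cover the compact set. We split $P$, recurse on the factors, and undo the scaling and the shift. This last step amplifies errors only by a constant.

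\medskip\noindent\textbf{Division by the general polynomial.}
Let $\psi(z,w)$ be fast at $(z_0,0)$, and put $P_a=w^m+a_1w^{m-1}+\dots+a_m$. The Weierstrass division theorem gives holomorphic germs $q$ and $r_j$, centred at $a=0$, with
\begin{align}
\psi(z,w)=q(z,a,w)P_a(w)+\sum_{j<m}r_j(z,a)w^j.\label{eq:div}
\end{align}
If $P_a$ has distinct roots, the remainder is the polynomial that interpolates $\psi(z,\cdot)$ at them. By continuity, $q$ and the $r_j$ are definable in $\cR_0$.

To evaluate them, factor $P_a$ approximately. Then move the roots by $O(2^{-b})$, so that they are at distance at least $2^{-b}$ from each other and from $w$. This changes $a$, and hence $q$ and the $r_j$, by $O(2^{-b})$. Now use Lagrange interpolation, and solve \eqref{eq:div} for $q$. All denominators are at least $2^{-O(b)}$ in modulus, so $O(b)$ bits suffice. Thus $q$ and the $r_j$ are fast.

\medskip\noindent\textbf{General division.}
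We use the standard reduction to \eqref{eq:div}. Suppose that $\psi(z_0,w)$ vanishes to order exactly $m\geq1$ at $0$. Then $r_j(z_0,0)=0$ and $q(z_0,0,0)\ne0$. Differentiating \eqref{eq:div} gives
\[
\sum_{j<m}\frac{\partial r_j}{\partial a_k}(z_0,0)\,w^j\equiv-q(z_0,0,w)\,w^{m-k}\pmod{w^m}.
\]
So the matrix $(\partial r_j/\partial a_k)$ is invertible, and the equations $r_j=0$ have a fast solution $a(z)$. Hence $\psi$ is a fast unit times $P_{a(z)}$. Division by $\psi$ now reduces to division by $P_a$.
\end{proof}

\begin{lemma}\label{lem:const}
Every real number $c$ that is definable in $\cR_0$ without parameters is computable to $b$ bits in time $O(t(b))$.
\end{lemma}

\begin{proof}
The functions $\exp$ and $\tan$ form a Pfaffian chain with integer coefficients near $[0,1]$. So $\cR_0$ is model complete, by the First Main Theorem of \cite{Wilkie}, and $c$ has an existential definition.

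Introduce variables for the subterms, and distinguish whether the argument of each restricted function lies in $[0,1]$. Keep one satisfiable disjunct, turn its inequalities into equations by means of extra variables, and sum the squares. We obtain a real point $z$ and a fast real germ $G$ at $z$, such that $G(z)=0$ and every real zero of $G$ near $z$ has first coordinate $c$.

Choose a maximal number of fast real germs that vanish at $z$ and have independent gradients there. By Lemma~\ref{lem:fast}, their common zero set $M$ is locally the graph of a fast map of some of the coordinates. The restriction of $G$ to $M$ is a fast germ in these free coordinates, and it vanishes at $z$. If it were not identically zero, then it or one of its iterated derivatives would vanish at $z$ with a nonzero gradient. This gradient involves only the free coordinates, so it is independent of the chosen ones. That contradicts maximality.

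So $G$ vanishes on $M$. Choose rational values near $z$ for the free coordinates. The corresponding point of $M$ is computable in time $O(t(b))$, and its first coordinate is $c$.
\end{proof}

We need one more cited result. A \emph{Weierstrass system} is a family of rings $W_m$ of convergent real power series in $m$ variables which contain the real polynomials. The family must be closed under permuting and adjoining variables, composition, differentiation, inversion of units, sufficiently small translations, and Weierstrass division. A \emph{restricted $W$-function} is the restriction to a compact box of an analytic function whose Taylor series at every point belongs to $W$.

\begin{fact}[\cite{vdD88,Miller}; see also \cite{RS}]\label{fact:W}
Let $W$ be a Weierstrass system. The ordered real field with the restricted $W$-functions, real constants, division and roots has quantifier elimination, and its definable functions are piecewise compositions of these operations.
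\end{fact}

\begin{proposition}\label{prop:basic}
Every $\cR_0$-function $g$ is given by a basic term.
\end{proposition}

\begin{proof}
Let $W_m$ consist of the germs $X\mapsto\varphi(c,X)$ at $0\in\R^m$, where $c$ is any real tuple and $\varphi$ is a fast real germ at $(c,0)$. We check that this is a Weierstrass system. The coefficients of a polynomial, or a translation vector, can be appended to $c$. For the other operations, use a common tuple $c$, apply Lemma~\ref{lem:fast} with $c$ treated as variables, and then substitute $c$. Regularity in the last variable is not affected by this.

The restrictions of $\exp$ and $\tan$ to $[0,1]$ are restricted $W$-functions. So Fact~\ref{fact:W} applies to $g$. By compactness of its box, each restricted $W$-function has the form $\varphi(c,X-a)$ on each of finitely many smaller boxes, where $\varphi$ is a primitive. Case distinctions are basic terms. So there are a basic term $\tau$ and a real tuple $c$ with $g=\tau(c,\cdot)$.

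The set of all $c$ with this property is nonempty and definable in $\cR_0$ without parameters. By definable choice, it contains a point whose coordinates are definable in $\cR_0$ without parameters. By Lemma~\ref{lem:const}, these coordinates are primitives.
\end{proof}

\end{document}
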